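\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\spl}{split}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{On the Possible Rates of Learning from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Fish and Reyzin's model of learning from label proportions (LLP), a learner sees one unlabeled sample and the fraction of it that is positive. It must return a hypothesis from the class whose positive rate on the underlying distribution is within $\epsilon$ of the target's. Learnability in this model does not require finite VC dimension, and it can be independent of ZFC. We ask which functions of $\epsilon$ occur as the sample complexity of a class.

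We show that, at any fixed and sufficiently high confidence, a class of finite VC dimension has one of exactly four sample complexities: $\Theta(1)$, $\Theta(\epsilon^{-1})$, $\Theta(\epsilon^{-3/2})$ or $\Theta(\epsilon^{-2})$. We characterize each case combinatorially. Every class of infinite VC dimension needs $\Omega(\epsilon^{-3})$ examples. This is tight for the finite subsets of $\mathbb{N}$, and every larger exponent also occurs. The possible exponents are therefore exactly $\{0,1,\frac32,2\}\cup[3,\infty]$, and a class is PAC learnable if and only if it is LLP learnable from $o(\epsilon^{-3})$ examples.
\end{abstract}

\section{Introduction}

This paper studies how many examples are needed to fit a model to a single aggregate statistic. Suppose that a poll reveals who was surveyed and how many of them support a candidate, but no individual answers. We want a voting rule, from a given class, that predicts the candidate's share of the whole population. Fish and Reyzin~\cite{FR} formalized this task as a variant of PAC learning, which they call LLP learning.

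They showed by uniform convergence that every class of finite VC dimension is LLP learnable from $\tilde O(\epsilon^{-2})$ examples. They also showed that the finite subsets of $\mathbb{N}$, a class of infinite VC dimension, are learnable, by an argument that spends $\tilde O(\epsilon^{-3})$ examples on selecting a union of intervals. Building on Ben-David et al.~\cite{BHMSY}, they then gave a class whose learnability is independent of ZFC. Their hardness results are computational, and they give no lower bounds on sample size.

It is natural to guess that the true rate is $\epsilon^{-2}$ whenever learning is possible, since that is the cost of estimating one proportion. The guess fails in both directions. The learner does not have to estimate the proportion, only to match it, and the exact number of positive examples can almost identify the target. On the other hand, knowing the proportion does not tell the learner how to assemble a hypothesis that has it. This leads to our question: which rates are possible?

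Most statistical work on label proportions concerns a different problem, in which the learner sees many bags, each with its own proportion. Yu et al.~\cite{Yu} gave generalization bounds in that setting. For predicting individual labels, Li et al.~\cite{LCJM} obtained fast rates from exact proportion matching, Busa-Fekete et al.~\cite{BF} obtained a nearly optimal dependence on the bag size, and Chen et al.~\cite{CGKK} treated general hidden correspondences between examples and labels. Those guarantees improve with the number of bags, and they do not give rates for matching the proportion of a single growing bag. To our knowledge, the upper bounds of~\cite{FR} are the only earlier distribution-free rates for this problem. Our answer resembles the trichotomy of Bousquet et al.~\cite{BHMvY} for universal learning, although our rates are worst-case over distributions.

We define the model and state the classification in Section~\ref{sec:model}. In Section~\ref{sec:infinite}, we prove that infinite VC dimension forces $\Omega(\epsilon^{-3})$ examples, and we construct classes with every exponent from $3$ upward. Thus VC dimension, which does not characterize LLP learnability, does characterize a jump in the LLP rate. In Section~\ref{sec:lower}, we identify the configurations that force $\epsilon^{-1}$, $\epsilon^{-3/2}$ and $\epsilon^{-2}$ examples. Finally, in Section~\ref{sec:upper}, we give learners which show that a class of finite VC dimension has no other obstructions.

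\section{Model and possible rates}\label{sec:model}

We identify hypotheses with subsets of a domain $X$, and $H$ is always a nonempty class. As in~\cite{BHMSY}, distributions are countably supported, so that no measurability questions arise. Our lower bounds use only finitely supported distributions. For a distribution $D$ and a sample $S\sim D^m$ with empirical distribution $\hat D$, write $p_h=D(h)$ and $\hat p_h=\hat D(h)$. Two hypotheses $a,b$ \emph{tie} if $\hat p_a=\hat p_b$. A learner is a function that maps $(S,\hat p_c)$ to some $h\in H$, where $c\in H$ is the target. We place no restriction on computation.

\begin{definition}[after Fish and Reyzin~\cite{FR}]
The {\bf LLP sample complexity} $m_H(\epsilon,\delta)$ is the least positive integer $m_0$ for which some learner satisfies
\[\Prob[\,|p_h-p_c|>\epsilon\,]\le\delta\]
for every $c\in H$, every $D$, and every sample size $m\ge m_0$. It is $\infty$ if there is no such integer.
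\end{definition}

As in~\cite{FR}, the guarantee is required for all large enough samples. This is part of the definition because a learner cannot discard examples: it would no longer know the proportion.

The rate will depend on two parameters besides VC dimension.

\begin{definition}
The {\bf width} $\wid(H)$ is the supremum of the sizes of antichains in $H$ under inclusion. For $x,y\in X$, let $H_{x,y}=\{h\in H: x\in h,\ y\notin h\}$. The {\bf split number} is
\[\spl(H)=\sup_{x,y\in X}\min\{|H_{x,y}|,|H_{y,x}|\}.\]
We call $H$ {\bf trivial} if it consists of one set, or of one set and its complement.
\end{definition}

If $H$ shatters $d\ge2$ points, then $\spl(H)\ge2^{d-2}$. So a finite split number implies finite VC dimension, and every class falls under exactly one case of the following theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta_0>0$ such that, for every class $H$ and every fixed $\delta\in(0,\delta_0]$, as $\epsilon\to0$,
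\[
m_H(\epsilon,\delta)=
\begin{cases}
\Theta(1) & \text{if $H$ is trivial,}\\
\Theta(\epsilon^{-1}) & \text{if $H$ is nontrivial, $\spl(H)<\infty$ and $\wid(H)<\infty$,}\\
\Theta(\epsilon^{-3/2}) & \text{if $\spl(H)<\infty$ and $\wid(H)=\infty$,}\\
\Theta(\epsilon^{-2}) & \text{if $\spl(H)=\infty$ and $\VC(H)<\infty$,}\\
\Omega(\epsilon^{-3}) & \text{if $\VC(H)=\infty$.}
\end{cases}
\]
The implied constants may depend on $H$ and $\delta$. Moreover, for every real $\alpha\ge3$ there is a class of finite subsets of $\mathbb{N}$ with $m_H(\epsilon,\delta)=\Theta(\epsilon^{-\alpha})$.
\end{theorem}

The four upper bounds are, in order, Observation~\ref{obs:trivial}, Theorem~\ref{thm:linear}, Theorem~\ref{thm:threehalves} and Observation~\ref{obs:erm}. The lower bounds in the last four cases are Observation~\ref{obs:linearlower} and Theorems~\ref{thm:starlower}, \ref{thm:splitlower} and~\ref{thm:cubic}. The final statement follows from Theorem~\ref{thm:allrates}.

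For example, one-sided thresholds on the line have rate $\epsilon^{-1}$, and so does every nontrivial finite class. The singletons in $\mathbb{N}$ have rate $\epsilon^{-3/2}$. The same holds for the subsets of $\mathbb{N}$ of diameter at most $k$, which form the class $H_k$ of~\cite{FR} on an infinite domain. Two-element subsets of $\mathbb{N}$, intervals, and half-spaces in $\mathbb{R}^n$ (even for $n=1$) have rate $\epsilon^{-2}$.

We use two standard forms of uniform convergence; see~\cite{LLS,Tal}. There is an absolute constant $C$ such that, if $\VC(F)\le d$, $d\ge1$, $m\ge2$ and $\delta\le1/2$, then each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in F$:
\begin{gather}
|D(f)-\hat D(f)|\le C\sqrt{(d+\log(1/\delta))/m},\label{eq:additive}\\
D(f)\le2\hat D(f)+\eta\quad\text{and}\quad\hat D(f)\le2D(f)+\eta,\qquad\text{where }\eta=C\,\frac{d\log m+\log(1/\delta)}{m}.\label{eq:relative}
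\end{gather}
The first gives the basic upper bound of~\cite{FR} without its logarithmic factor.

\begin{observation}\label{obs:erm}
Let $\VC(F)\le d$. Suppose that for every $D$ and every $c\in H$, some $f\in F$ has $|p_f-p_c|\le\epsilon/2$. Given $O((d+\log(1/\delta))/\epsilon^2)$ or more examples, a minimizer $h\in F$ of $|\hat p_h-\hat p_c|$ satisfies $|p_h-p_c|\le\epsilon$ with probability at least $1-\delta$. In particular, $m_H(\epsilon,\delta)=O(\epsilon^{-2})$ if $\VC(H)<\infty$.
\end{observation}
\begin{proof}
By~\eqref{eq:additive}, we may assume that all sets in $F\cup\{c\}$ have empirical error at most $\epsilon/8$. Then
$|p_h-p_c|\le|\hat p_h-\hat p_c|+\epsilon/4\le|\hat p_f-\hat p_c|+\epsilon/4\le\epsilon$.
\end{proof}

For lower bounds we use the standard device of Poisson sampling. A \emph{weighting} is a finitely supported function $\lambda:X\to[0,\infty)$. Its \emph{counts} are independent variables $N(x)\sim\Poi(\lambda(x))$. We write $\lambda(h)$ and $N(h)$ for sums over $x\in h$.

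\begin{observation}\label{obs:poisson}
Suppose that $m_H(\epsilon,\delta)\le n/2$. Then there is a randomized rule that maps the counts $N$ and the number $N(c)$ to some $h\in H$, such that for every $c\in H$ and every weighting of total weight $n$,
\[\Prob[\,|\lambda(h)-\lambda(c)|>\epsilon n\,]\le\delta+4/n.\]
\end{observation}
\begin{proof}
List $N(x)$ copies of each $x$ in random order and run the learner. Given its length, the list is an i.i.d.\ sample from $\lambda/n$. By Chebyshev's inequality, the length is below $n/2$ with probability at most $4/n$.
\end{proof}

\section{Comparing finite to infinite VC dimension}\label{sec:infinite}

To see where the exponent $3$ comes from, take about $1/\epsilon$ points whose masses differ from one another by about $\epsilon^2$, and let the target be the heavier half. A hypothesis with the wrong number of points misses the target proportion. A hypothesis with the right number of points matches it only by containing most of the heavier half. So the learner must detect differences of order $\epsilon^2$ between masses of order $\epsilon$. We prove this in a form that also yields slower rates.

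\begin{lemma}\label{lem:granular}
There is an absolute constant $M_0$ with the following property. Let $q$ be even, and let $P\subseteq X$ have $M=qr\ge M_0$ points, where $r$ is a positive integer. Suppose that $\{h\cap P:h\in H\}$ consists exactly of the subsets of $P$ whose size is divisible by $r$. Then $m_H(\epsilon,\delta)>50q^3r$ whenever $\epsilon<1/(400q)$ and $\delta\le1/3$.
\end{lemma}
\begin{proof}
Let $T$ be a uniformly random subset of $P$ of size $M/2$. Since $r$ divides $M/2$, there is a target $c$ with $c\cap P=T$. Put $L=100q^2$, and give weight $L+q$ to each point of $T$ and $L-q$ to each point of $P\setminus T$. The total weight is $n=LM=100q^3r$, and $\epsilon n<qM/4$.

Suppose that $m_H(\epsilon,\delta)\le n/2$. Let $h$ be the output of the rule in Observation~\ref{obs:poisson}, and let $U=h\cap P$. Then
\[\lambda(h)-\lambda(c)=L(|U|-|T|)-q\,|U\sd T|.\]
If $|U|\ne|T|$, this has absolute value at least $Lr-qM=99qM$. So the rule succeeds only if $|U|=|T|$ and $|U\sd T|<M/4$. Hence $\Prob[\,|U\sd T|<M/4\,]\ge2/3-4/n>1/2$.

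We now bound the information available to the rule, using natural logarithms. Since $\mathrm{KL}(\Poi(s)\,\|\,\Poi(L))\le(s-L)^2/L$, comparison with independent $\Poi(L)$ counts gives $I(T;N)\le Mq^2/L=M/100$. The nonnegative integer $N(c)$ has mean at most $n\le100M^3$, so its entropy is at most $1+\ln(1+n)=O(\log M)$. Therefore $I(T;U)\le M/100+O(\log M)$.

By Hoeffding's inequality, a fixed set is within distance $M/4$ of at most $2^Me^{-M/8}$ subsets of $P$. There are at least $2^M/(M+1)$ possible values of $T$. Fano's inequality for approximate recovery now gives
\[\Prob[\,|U\sd T|<M/4\,]\le\frac{I(T;U)+\ln2}{M/8-\ln(M+1)}\le0.08+o(1),\]
which is a contradiction for large $M$.
\end{proof}

\begin{theorem}\label{thm:cubic}
If $\VC(H)=\infty$ and $\delta\le1/3$, then $m_H(\epsilon,\delta)=\Omega(\epsilon^{-3})$.
\end{theorem}
\begin{proof}
Let $q$ be the largest even integer below $1/(400\epsilon)$. Apply Lemma~\ref{lem:granular} with $r=1$ to a shattered set of size $q$.
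\end{proof}

Together with Observation~\ref{obs:erm}, this shows that LLP rates characterize PAC learnability.

\begin{corollary}
Fix $\delta\in(0,1/3]$. Then $\VC(H)<\infty$ if and only if $m_H(\epsilon,\delta)=o(\epsilon^{-3})$, and in that case $m_H(\epsilon,\delta)=O(\epsilon^{-2})$.
\end{corollary}

There are no further gaps between exponents. The upper bound in the next theorem starts from the division into heavy and light points used by Fish and Reyzin.

\begin{theorem}\label{thm:allrates}
Let $\beta:[1,\infty)\to\{1,2,\dots\}$ be nondecreasing. There is a class $H$ of finite subsets of $\mathbb{N}$ such that, for every fixed $\delta\in(0,1/3]$,
\[m_H(\epsilon,\delta)=\Omega\!\left(\epsilon^{-3}\beta\!\left(\tfrac{1}{800\epsilon}\right)\right)\qquad\text{and}\qquad m_H(\epsilon,\delta)=O\!\left(\epsilon^{-3}\beta\!\left(\tfrac{8}{\epsilon}\right)\right).\]
For $\beta\equiv1$, it is the class of all finite subsets of $\mathbb{N}$.
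\end{theorem}
\begin{proof}
Let $r_j=\beta(2^j)$, and divide $\mathbb{N}=\{1,2,\dots\}$ into consecutive blocks $P_1,P_2,\dots$ with $|P_j|=2^jr_j$. Let $H$ consist of the finite sets $h$ such that $r_j$ divides $|h\cap P_j|$ for every $j$. For the lower bound, apply Lemma~\ref{lem:granular} to $P_j$, where $1/(800\epsilon)\le2^j<1/(400\epsilon)$.

For the upper bound, choose $J$ with $4/\epsilon\le2^J<8/\epsilon$, and put $Q=P_1\cup\dots\cup P_J$. Let
\[s=2|Q|+8/\epsilon+1=O(\beta(8/\epsilon)/\epsilon).\]
A \emph{switch} of a set is an $i\in\mathbb{N}$ such that the set contains exactly one of $i$ and $i+1$. Let $F$ consist of the members of $H$ with at most $4s$ switches, so that $\VC(F)\le4s+1$. By Observation~\ref{obs:erm}, it suffices to find, for each $D$ and $c\in H$, some $f\in F$ with $|p_f-p_c|\le\epsilon/2$.

Let $Q'$ consist of $Q$ and the at most $4/\epsilon$ points of mass greater than $\epsilon/4$. Consider the finite sets
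\[(c\cap Q')\cup(\{1,\dots,t\}\setminus Q'),\qquad t=0,1,2,\dots.\]
The first is contained in $c$, they eventually contain $c$, and their masses increase in steps of at most $\epsilon/4$. So one of them, $f_0$, has $|p_{f_0}-p_c|\le\epsilon/4$. It has at most $2|Q'|+1\le s$ switches.

It remains to repair divisibility. If $r_j$ does not divide $|f_0\cap P_j|$, then $j>J$ and $f_0$ has a switch inside $P_j$. So at most $s$ blocks need repair. Divide such a block into $2^j$ intervals of length $r_j$. One of them has mass at most $2^{-j}D(P_j)$. On that interval, replace $f_0$ by an initial segment whose length restores divisibility. Each repair adds at most three switches, so the resulting set $f$ is in $F$. The repairs change the mass by at most $\sum_{j>J}2^{-j}D(P_j)\le\epsilon/4$.
\end{proof}

Taking $\beta(t)=\lceil t^{\alpha-3}\rceil$ gives the rate $\Theta(\epsilon^{-\alpha})$. Taking $\beta(t)=\lceil2^t\rceil$ gives a class that is learnable to every accuracy, but not from polynomially many examples. Lechner and Ben-David~\cite{LB} exploit arbitrarily slow rates of this kind in distribution learning.

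We can also determine the rate of the class that Fish and Reyzin use for their independence result. It shows that independence from ZFC already appears at the exponent $3$.

\begin{corollary}
Let $H$ be the class of finite subsets of $[0,1]$, and fix $\delta\in(0,1/3]$. If $2^{\aleph_0}<\aleph_\omega$, then $m_H(\epsilon,\delta)=\Theta(\epsilon^{-3})$. Otherwise, $m_H(\epsilon,\delta)=\infty$ for all $\epsilon<1/3$.
\end{corollary}
\begin{proof}
Ben-David et al.~\cite{BHMSY} prove two facts about maps $T$ from samples of size $m$ to finite subsets of $[0,1]$. First, if for some $m$ there is a map with $\Prob[D(T(S))>2/3]\ge2/3$ for all finitely supported $D$, then $2^{\aleph_0}<\aleph_\omega$. Second, if $2^{\aleph_0}\le\aleph_k$ with $k$ finite, then for each $m$ there is a map with $\E[1-D(T(S))]\le(k+1)/(m+1)$ for all $D$.

As noted in~\cite{FR}, an LLP learner that is given the proportion $1$ is a map of the first kind. This proves the last claim. Now let $2^{\aleph_0}\le\aleph_k$, and let $F$ consist of the sets that differ from some $[0,t)$ or $[0,t]$ in at most $4/\epsilon$ points. Then $\VC(F)=O(1/\epsilon)$. By agreeing with $c$ on the points of mass greater than $\epsilon/4$ and varying $t$, we find a member of $F$ whose mass is within $\epsilon/4$ of $p_c$. From $O(\epsilon^{-3})$ examples, Observation~\ref{obs:erm} therefore gives $f\in F$ with $|p_f-p_c|\le\epsilon/2$, and Markov's inequality gives $D(T(S))\ge1-\epsilon/2$, each with probability at least $1-\delta/2$. The learner returns $f\cap T(S)$. The matching lower bound is Theorem~\ref{thm:cubic}.
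\end{proof}

\section{Hardness of breaking ties}\label{sec:lower}

Two targets that tie give the learner the same input. If their proportions differ by more than $2\epsilon$, it must fail on one of them. All of the lower bounds in this section come from this fact, so they also hold for improper learners.

\begin{observation}\label{obs:linearlower}
If $H$ is nontrivial and $\epsilon,\delta\le1/3$, then $m_H(\epsilon,\delta)\ge1/(9\epsilon)$.
\end{observation}
\begin{proof}
Some two hypotheses differ at a point $x$ and agree at a point $y$. Put mass $3\epsilon$ on $x$ and the rest on $y$. The two hypotheses tie if $x$ is not drawn, so the learner fails on one of them with probability at least $(1-3\epsilon m)/2$. This exceeds $1/3$ if $m<1/(9\epsilon)$.
\end{proof}

For stronger bounds we need many hypotheses. For $A\subseteq H$, let $N[A]=\{N(a):a\in A\}$ be the set of their counts.

\begin{lemma}\label{lem:twofamilies}
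Let $\lambda$ have total weight $n$. Let $A,A'\subseteq H$ have $k$ members each, with $|\lambda(a)-\lambda(a')|\ge k$ for all $a\in A$ and $a'\in A'$. Suppose that $\E\,|N[A]\cap N[A']|\ge\gamma k$. If $2\epsilon n<k$ and $\delta+4/n<\gamma/2$, then $m_H(\epsilon,\delta)>n/2$.
\end{lemma}
\begin{proof}
Otherwise, take the rule of Observation~\ref{obs:poisson}, and fix the counts and its random choices. For each value in $N[A]\cap N[A']$, it fails on some target in $A\cup A'$ with that count. Taking expectations, the failure probabilities of the $2k$ targets sum to at least $\gamma k$. One of them is at least $\gamma/2$, a contradiction.
\end{proof}

We will use the following consequence of Stirling's formula. For each $C$ there is $\kappa>0$ such that
\begin{equation}\label{eq:local}
\Prob[\Poi(s)=\ell]\ge\kappa/\sqrt s\qquad\text{for all $s\ge1$ and all integers $\ell\ge0$ with $|\ell-s|\le C\sqrt s$.}
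\end{equation}

A \emph{pattern} of length $k$ in a class is a sequence $(a_i,u_i)_{i=1}^k$ of hypotheses and points of one of three types. In a \emph{star}, $u_i\in a_j$ exactly when $i=j$. In a \emph{co-star}, this holds exactly when $i\ne j$, and in a \emph{staircase}, exactly when $i\le j$. A subsequence of a pattern is a pattern of the same type.

\begin{theorem}[Balogh and Bollob\'as~\cite{BB}]\label{thm:bb}
For every $k$, every sufficiently large family of distinct sets contains a pattern of length $k$.
\end{theorem}

We also need a variant for antichains, which follows from Ramsey's theorem.

\begin{lemma}\label{lem:stars}
If $\spl(H)<\infty$ and $\wid(H)=\infty$, then $H$ contains arbitrarily long stars or co-stars.
\end{lemma}
\begin{proof}
Take a large antichain $h_1,h_2,\dots$, and choose $x_{i,j}\in h_i\setminus h_j$ for all $i\ne j$. By Ramsey's theorem for triples, we may pass to $h_1,\dots,h_r$, with $r$ as large as we like, such that for distinct $i,j,l$, whether $x_{i,j}\in h_l$ depends only on their relative order. For $i<j$, let $\alpha_1,\alpha_2,\alpha_3\in\{0,1\}$ indicate this membership when $l<i$, when $i<l<j$, and when $l>j$, respectively.

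If $\alpha_1=\alpha_2=0$, then $(h_i,x_{i,r})_{i<r}$ is a star. If $\alpha_2=\alpha_3=1$, then $(h_j,x_{1,j})_{j>1}$ is a co-star. If $\alpha_1=\alpha_3=0$, then $(h_i,x_{i,i+1})_{i<r}$ is a star. If $\alpha_1=\alpha_3=1$, then $(h_{i+1},x_{i,i+1})_{i<r}$ is a co-star.

So if there is no star or co-star of length $r-1$, then $\alpha_1=1$ and $\alpha_3=0$. This says that $x_{i,i+1}\in h_l$ exactly when $l\le i$. The same argument with the order reversed shows that $x_{i+1,i}\in h_l$ exactly when $l>i$. For $i=\lfloor r/2\rfloor$, these two points give $\spl(H)\ge\lfloor r/2\rfloor$, which is false for large $r$.
\end{proof}

\begin{theorem}\label{thm:starlower}
There is an absolute constant $\delta_1>0$ such that, if $\spl(H)<\infty$, $\wid(H)=\infty$ and $\delta\le\delta_1$, then $m_H(\epsilon,\delta)=\Omega(\epsilon^{-3/2})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stars}, there is a star or co-star $(a_i,u_i)_{i=1}^{2k}$ for every $k$. Give weight $k^2$ to each of the first $k$ points and weight $k^2+k$ to each of the others, so that $2k^3\le n\le3k^3$. Let $A$ and $A'$ be the corresponding halves of the hypotheses. For either type of pattern, members of $A$ and $A'$ differ in weight by exactly $k$, and $N(a_i)=N(a_j)$ if and only if $N(u_i)=N(u_j)$.

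Fix one of the $k$ integers $\ell\in[k^2,k^2+k)$. By~\eqref{eq:local}, each $N(u_i)$ equals $\ell$ with probability at least $\kappa'/k$, for an absolute constant $\kappa'>0$. By independence, $\ell$ occurs in both halves with probability at least $\gamma=(1-e^{-\kappa'})^2$. Thus $\E\,|N[A]\cap N[A']|\ge\gamma k$. For $\delta\le\gamma/4$ and large $k$, Lemma~\ref{lem:twofamilies} gives $m_H(\epsilon,\delta)>k^3$ whenever $\epsilon<1/(6k^2)$.
\end{proof}

An infinite split number lets us produce as many ties with total weight only $O(k^2)$. Two heavy points supply a common random shift between the families, so the other points can be much lighter.

\begin{theorem}\label{thm:splitlower}
There is an absolute constant $\delta_2>0$ such that, if $\spl(H)=\infty$ and $\delta\le\delta_2$, then $m_H(\epsilon,\delta)=\Omega(\epsilon^{-2})$.
\end{theorem}
\begin{proof}
Let $k$ be large. By Theorem~\ref{thm:bb}, there are points $x,y$ for which $H_{x,y}$ and $H_{y,x}$ both contain patterns as long as we like. Call them $(a_i,u_i)$ and $(a'_j,u'_j)$. By the bipartite Ramsey theorem, we may pass to subsequences of length $k$ on which neither the truth of $u_i\in a'_j$ nor that of $u'_j\in a_i$ depends on $(i,j)$. Let $A=\{a_1,\dots,a_k\}$ and $A'=\{a'_1,\dots,a'_k\}$.

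We assign a weight and an independent Poisson count to each of the names $x,y,u_i,u'_j$. If several names denote the same point, that point receives the sum of their weights and of their counts. If the first pattern is a star or a co-star, give $u_i$ weight $i$, and put $Y_i=N(u_i)$ or $Y_i=-N(u_i)$, respectively. If it is a staircase, give $u_i$ weight $1$, and put $Y_i=N(u_1)+\dots+N(u_i)$. Treat the second pattern in the same way to define $Y'_j$. Then
\[N(a_i)=N(x)+Y_i+R_1,\qquad N(a'_j)=N(y)+Y'_j+R_2,\]
where $R_1$ and $R_2$ are sums of some of the $2k$ pattern counts and do not depend on $i$ or $j$. The patterns have total weight at most $2k^2$, so $R=R_1-R_2$ has $|\E R|\le2k^2$ and variance at most $2k^2$. Give $y$ weight $4k^2$, and give $x$ weight $4k^2+3k-\E R\in[2k^2,9k^2]$. Then $4k^2\le n\le15k^2$, and
\[\lambda(a_i)-\lambda(a'_j)=3k+\E Y_i-\E Y'_j\ge k.\]

Let $V=\{Y_1,\dots,Y_k\}\cap[-k,k]$, and define $V'$ likewise. We claim that $\E|V|\ge\gamma_1k$ for an absolute constant $\gamma_1>0$, and the same then holds for $V'$. For a star or co-star, fix an integer $\ell\in[k/4,k/2]$. By~\eqref{eq:local}, each of the at least $\sqrt\ell$ indices $i\in[\ell,\ell+\sqrt\ell]$ has $|Y_i|=\ell$ with probability $\Omega(1/\sqrt\ell)$, independently. So $\ell$ or $-\ell$ is in $V$ with constant probability. For a staircase, the indices $i\le k/2$ with $N(u_i)>0$ give distinct values $Y_i$. There are $(1-1/e)\lfloor k/2\rfloor$ of them in expectation, and $Y_{\lfloor k/2\rfloor}\le k$ with probability $1-o(1)$. This proves the claim.

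Let $G$ be the event $|R-\E R|\le2k/\gamma_1$. By Chebyshev's inequality, it fails with probability at most $\gamma_1^2/2$. Since $V$ and $V'$ are independent and have at most $k$ elements each,
\[\E\big[|V|\,|V'|\,\mathbf{1}_G\big]\ge\gamma_1^2k^2/2.\]
Condition on pattern counts for which $G$ holds. A pair $(s,t)\in V\times V'$ produces an element of $N[A]\cap N[A']$ if $N(x)-N(y)$ equals the integer $z=t-s-R$. Different successful pairs produce different elements. The integer $z$ is within $(5+2/\gamma_1)k$ of $\E[N(x)-N(y)]=3k-\E R$. So~\eqref{eq:local} gives
\[\Prob[N(x)-N(y)=z]\ge\sum_{\ell=4k^2}^{4k^2+k}\Prob[N(y)=\ell]\;\Prob[N(x)=\ell+z]\ge\gamma_2/k\]
for an absolute constant $\gamma_2>0$. Hence $\E\,|N[A]\cap N[A']|\ge\gamma k$, where $\gamma=\gamma_1^2\gamma_2/2$. For $\delta\le\gamma/4$ and large $k$, Lemma~\ref{lem:twofamilies} gives $m_H(\epsilon,\delta)>2k^2$ whenever $\epsilon<1/(30k)$.
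\end{proof}

In Theorem~\ref{thm:main} we take $\delta_0=\min\{1/3,\delta_1,\delta_2\}$.

\section{Classes learnable at fast rates}\label{sec:upper}

We now show that every class with a finite split number beats the rate $\epsilon^{-2}$. Each of our learners returns a hypothesis that ties with the target, and they differ only in how they choose among these. We begin by bounding the probability of a misleading tie.

\begin{lemma}\label{lem:tie}
Let $a,b$ be fixed sets with $v=D(a\sd b)$ and $g=|p_a-p_b|>\epsilon$. Then
\[\Prob[\hat p_a=\hat p_b]\le\frac{1}{\sqrt{mv}}\exp\!\left(-\frac{mg^2}{2v}\right)\le\frac{1}{m\epsilon}\min\left\{1,\frac{5v^2}{(m\epsilon^2)^2}\right\}.\]
\end{lemma}
\begin{proof}
Let $Z\sim\mathrm{Bin}(m,v)$ be the number of examples in $a\sd b$. Each such example falls in the two parts $a\setminus b$ and $b\setminus a$ with probabilities $(1\pm g/v)/2$. Given $Z=z$, a tie is impossible for odd $z$, and for even $z$ it has probability
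\[\binom{z}{z/2}2^{-z}(1-g^2/v^2)^{z/2}\le(z+1)^{-1/2}(1-g^2/v^2)^{z/2}.\]
We have $\E[1/(Z+1)]\le1/(mv)$ and $\E[(1-g^2/v^2)^Z]=(1-g^2/v)^m$, so Cauchy--Schwarz gives the first bound. With $u=g\sqrt{m/v}$, that bound equals $ue^{-u^2/2}/(mg)$. The second bound follows from $ue^{-u^2/2}\le\min\{1,5u^{-4}\}$.
\end{proof}

\begin{observation}\label{obs:trivial}
If $H$ is trivial, then $m_H(\epsilon,\delta)\le\lceil\delta^{-2}\rceil$.
\end{observation}
\begin{proof}
Return any hypothesis that ties with $c$. The only possible wrong answer is the complement of $c$, and Lemma~\ref{lem:tie} applies to it with $v=1$.
\end{proof}

For classes of finite width, we break ties by a fixed order of priority. The next lemma is an instance of the known sparsity of incomparability graphs without large complete bipartite subgraphs (compare~\cite{FPT}). We include a short proof of the form we need.

\begin{lemma}\label{lem:priority}
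Let $\wid(H)=w$ and $\spl(H)=K$ be finite. There is a linear order on $H$ in which each hypothesis is preceded by at most $2wK$ hypotheses that are incomparable to it under inclusion.
\end{lemma}
\begin{proof}
By compactness, it suffices to order each finite $A\subseteq H$. For this it suffices to find a member incomparable to at most $2wK$ others, since we can put it last and recurse.

By Dilworth's theorem~\cite{Dil}, a partial order of finite width $w$ is a union of $w$ chains. Partition $A$ into at most $w$ chains. If none has more than $K$ members, any member of $A$ will do. Otherwise, consider the $(K+1)$st smallest member of each chain that has one, and let $u$ be inclusion-minimal among these. Let $a$ be the smallest member of the chain of $u$.

In any other chain, let $b_1\subset\dots\subset b_r$ be the members after the first $K$ that are incomparable to $a$, and suppose that $r\ge1$. The minimality of $u$ gives a point $y\in b_1\setminus u$, and there is a point $x\in a\setminus b_r$. The $K+1$ members from $a$ to $u$ lie in $H_{x,y}$, and all the $b_i$ lie in $H_{y,x}$. So $r\le K$, and $a$ is incomparable to at most $2K$ members of each chain.
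\end{proof}

\begin{theorem}\label{thm:linear}
If $\wid(H)=w$ and $\spl(H)=K$ are finite, then $m_H(\epsilon,\delta)\le\lceil2w(K+1)/(\epsilon\delta)\rceil$.
\end{theorem}
\begin{proof}
Divide the hypotheses that tie with $c$ into finitely many groups according to how they label $S$. Any two groups label the same number of examples positively, so there are examples $x,y$ such that one group lies in $H_{x,y}$ and the other in $H_{y,x}$. Hence members of different groups are incomparable, and at most one group is infinite.

The learner returns a member $h$ of some group that precedes all members of all other groups in the order of Lemma~\ref{lem:priority}. Such an $h$ exists. If there is only one group, take any member. Otherwise, take the first member of the union of the finite groups, unless some member of an infinite group precedes it, in which case take that member.

Suppose that $|p_h-p_c|>\epsilon$. If $h$ and $c$ are in different groups, then $h$ is one of the at most $2wK$ incomparable predecessors of $c$. These do not depend on the sample, so by Lemma~\ref{lem:tie} this case has probability at most $2wK/(m\epsilon)$.

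If $h$ and $c$ are in the same group, then $S$ misses both $h\setminus c$ and $c\setminus h$, one of which has mass greater than $\epsilon$. By Dilworth's theorem, the sets $h'\setminus c$ and $c\setminus h'$ with $h'\in H$ are covered by $2w$ chains. In each chain, the members of mass greater than $\epsilon$ have an intersection of mass at least $\epsilon$, because $D$ is countably supported. If $S$ misses one of these members, it misses the intersection. So this case has probability at most $2we^{-m\epsilon}\le2w/(m\epsilon)$.
\end{proof}

When the width is infinite, we cannot cover $H$ by a few chains. Instead, we show that there is a single chain of sets that approximates all but a few hypotheses, whatever the distribution.

\begin{lemma}\label{lem:chain}
Let $\spl(H)=K<\infty$. There is a chain $\mathcal U$ of subsets of $X$ such that, for every distribution $D$ and every $t>0$, at most $12K/t$ hypotheses $h\in H$ satisfy
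\[\mu(h):=\inf_{U\in\mathcal U}D(h\sd U)\ge t.\]
\end{lemma}
\begin{proof}
Draw an arc from $x$ to $y$ if $|H_{x,y}|>K$, in which case $|H_{y,x}|\le K$. Suppose that there is a directed cycle. Choose a finite $A\subseteq H$ that contains $K+1$ members of $H_{x,y}$ for each arc $(x,y)$ of the cycle. The number of members of $A$ containing the current point then strictly decreases along each arc, which is impossible. So there is a linear order on $X$ in which every arc points downward. That is,
\begin{equation}\label{eq:order}
|H_{x,y}|\le K\qquad\text{whenever }x\le y.
\end{equation}
Let $\mathcal U$ be the chain of upward closed sets in this order.

We may assume that $t\le1$. Let $q=\lceil2/t\rceil\le3/t$. We cut $D$ into $q$ consecutive pieces of equal mass, dividing atoms where necessary. To each atom $x$, assign the open interval $J_x$ with endpoints $D(\{y:y<x\})$ and $D(\{y:y\le x\})$. These intervals are disjoint and have total length $1$. For $1\le j\le q$, define the distribution
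\[D_j(x)=q\cdot\mathrm{length}\left(J_x\cap\left[\tfrac{j-1}{q},\tfrac jq\right]\right).\]
Then $D$ is the average of the $D_j$, and $x\le y$ for all atoms $x$ of $D_j$ and $y$ of $D_{j+1}$. Put
\[I(h)=\sum_{j=1}^{q-1}D_j(h)\,(1-D_{j+1}(h)).\]
By~\eqref{eq:order},
\[\sum_{h\in H}I(h)=\sum_{j=1}^{q-1}\E_{x\sim D_j,\,y\sim D_{j+1}}|H_{x,y}|\le Kq.\]
So at most $4Kq\le12K/t$ hypotheses have $I(h)\ge1/4$. We show that all others have $\mu(h)<t$.

Let $I(h)<1/4$, and write $f_j=D_j(h)$. No $j$ has $f_j\ge1/2>f_{j+1}$. So for some $s\in\{0,\dots,q\}$, we have $f_j<1/2$ for $j\le s$ and $f_j\ge1/2$ for $j>s$. Choose $U\in\mathcal U$ that contains the atoms whose intervals lie to the right of $s/q$ and omits those whose intervals lie to the left. If some interval $J_x$ contains $s/q$, let $U$ agree with $h$ at $x$. Then
\[D(h\sd U)\le\frac1q\Big(\sum_{j\le s}f_j+\sum_{j>s}(1-f_j)\Big).\]
For $j<s$ we have $f_j\le2f_j(1-f_{j+1})$, and for $j>s+1$ we have $1-f_j\le2f_{j-1}(1-f_j)$. These bounds use distinct terms of $I(h)$. The at most two remaining summands are each at most $1/2$. Thus $\mu(h)\le(2I(h)+1)/q<2/q\le t$.
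\end{proof}

The learner will prefer the hypothesis that appears \emph{farthest} from this chain. Few hypotheses are far from it, so they rarely tie with the target by accident. If instead all tied hypotheses are close to the chain, then they are close to one another, and their proportions are closer still.

\begin{theorem}\label{thm:threehalves}
If $1\le\spl(H)=K<\infty$, then for each $\delta\in(0,1)$ and all sufficiently small $\epsilon$,
\[m_H(\epsilon,\delta)\le75\sqrt{K/\delta}\;\epsilon^{-3/2}.\]
\end{theorem}
\begin{proof}
Take $\mathcal U$ and $\mu$ from Lemma~\ref{lem:chain}, and let $\hat\mu(h)=\min_{U\in\mathcal U}\hat D(h\sd U)$. Among the hypotheses that tie with $c$, the learner returns one, $h$, that maximizes $\hat\mu$. A maximizer exists because $\hat\mu$ takes finitely many values.

Let $m\ge74\sqrt{K/\delta}\,\epsilon^{-3/2}$. Since $\VC(H)<\infty$ and $\mathcal U$ is a chain, Sauer's lemma shows that the family
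\[\{a\sd U:a\in H,\ U\in\mathcal U\}\cup\{a\setminus b:a,b\in H\}\]
has finite VC dimension. So for small $\epsilon$, with probability at least $1-\delta/2$, this family satisfies~\eqref{eq:relative} with some $\eta\le\epsilon/36$. Suppose that it does. Since $c$ is one of the candidates,
\[\mu(c)\le2\hat\mu(c)+\eta\le2\hat\mu(h)+\eta\le4\mu(h)+3\eta.\]
Let $\phi\le\psi$ be the two numbers $D(h\setminus c)$ and $D(c\setminus h)$. For any $U,U'\in\mathcal U$, one contains the other, so one of $h\setminus c$ and $c\setminus h$ lies in $(h\sd U)\cup(c\sd U')$. Hence
\[\phi\le\mu(h)+\mu(c)\le5\mu(h)+3\eta.\]
The tie means that $\hat D(h\setminus c)=\hat D(c\setminus h)$, so~\eqref{eq:relative} gives $\psi\le4\phi+3\eta$. Altogether,
\[D(h\sd c)=\phi+\psi\le25\mu(h)+18\eta\le25\mu(h)+\epsilon/2.\]
If the learner fails, then $D(h\sd c)\ge|p_h-p_c|>\epsilon$, and so $h$ belongs to
\[B=\{b\in H:\ |p_b-p_c|>\epsilon\ \text{ and }\ D(b\sd c)\le50\mu(b)\}.\]

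The set $B$ does not depend on the sample. Its members have $\mu(b)>\epsilon/50$, so it is finite by Lemma~\ref{lem:chain}. List the numbers $D(b\sd c)$ for $b\in B$ as $v_1\ge v_2\ge\cdots$. At least $j$ hypotheses have $\mu(b)\ge v_j/50$, so the same lemma gives $v_j\le600K/j$. Put $\rho=600\sqrt5\,K/(m\epsilon^2)$. By Lemma~\ref{lem:tie}, the probability that some member of $B$ ties with $c$ is at most
\[\frac{1}{m\epsilon}\sum_{j\ge1}\min\{1,\rho^2/j^2\}\le\frac{1}{m\epsilon}\int_0^\infty\min\{1,\rho^2/z^2\}\,dz=\frac{2\rho}{m\epsilon}\le\frac{2700K}{m^2\epsilon^3}\le\frac\delta2.\]
The total probability of failure is therefore at most $\delta$.
\end{proof}

The fast rates depend polynomially on $1/\delta$, which the definition in~\cite{FR} allows. They cannot in general have logarithmic dependence. Suppose that $a,b\in H$ are incomparable, and put masses $1/2\pm2\epsilon$ on a point of $a\setminus b$ and a point of $b\setminus a$, where $\epsilon\le1/8$. For even $m\le\epsilon^{-2}$, the two hypotheses tie with probability $\binom{m}{m/2}2^{-m}(1-16\epsilon^2)^{m/2}=\Omega(m^{-1/2})$. Hence $m_H(\epsilon,\delta)=\Omega(\min\{\epsilon^{-2},\delta^{-2}\})$ for every class that is not a chain.

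\section{Conclusion}

We determined the possible exponents of learning from a single label proportion. Classes of finite VC dimension have four rates, and among nontrivial classes the width and the split number decide which one applies. No class has an exponent strictly between $2$ and $3$. Classes of infinite VC dimension realize every exponent from $3$ upward, starting with the finite subsets of $\mathbb{N}$.

Our classification fixes the class and the confidence and lets $\epsilon$ tend to $0$. We have not determined the optimal joint dependence on $\epsilon$, $\delta$, the width and the split number. It would also be interesting to know what becomes of the two fast rates when the reported proportion is rounded or perturbed for privacy, since both of our learners rely on exact ties.

\end{document}
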